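\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks[3]

\newcommand{\I}{^{\mathrm{I}}}
\newcommand{\II}{^{\mathrm{II}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\III}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbc}{\mathbb{C}}
\newcommand{\cb}{_{\mathrm{cb}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lD}{\underline{D}}
\newcommand{\uD}{\overline{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\title{Merging of imprecise opinions\\about quantum experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

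\begin{document}
\maketitle

\begin{abstract}
  In game-theoretic probability, two successful forecasters must agree,
  and agreement with a successful forecaster ensures success.
  This paper proves both statements for forecasts
  that are compact convex sets of finite-dimensional quantum channels,
  announced on-line and tested in a laboratory with unrestricted quantum memory.
  The results hold for individual plays, the strategies are explicit,
  and the conditions are necessary as well as sufficient when the forecasts are fixed in advance.
  The same strategies show that two convex sets of channels
  can be told apart with constant error probability
  using, to within a universal factor, as few queries as their closest pair,
  even if the device is run by an adversary with hidden quantum memory.
  We also obtain the minimax rate for estimating an affine functional on a convex set of channels,
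  and a Kakutani dichotomy for channels.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The principle that two theories which both survive all tests
must end up making the same predictions
was named ``Jeffreys's law'' by \citet{dawid:1984}.
Its measure-theoretic forms include the theorems of
\citet{kakutani:1948}, \citet{blackwell/dubins:1962}, and \citet{kabanov/etal:1977},
and it has a form in the algorithmic theory of randomness \citep{vovk:1987}.
Our starting point is the game-theoretic form due to \citet{vovk:2007}.
If the Hellinger distances between two forecasters' predictions have an infinite sum,
two gamblers acting together can discredit one of the forecasters.
If the sum is finite, an unbounded gain against one forecaster
can be turned into an unbounded gain against the other
(with a proviso about null events).
Later work has treated other loss functions \citep{dawid/vovk:2009}
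and forecasts of the infinite future \citep{vovk:2023}.

In Vovk's theorem a forecast is a probability measure for the next observation.
The predictions of a physical theory differ from this in two ways.
First, a theory says how a device will respond to any input,
and it is for the experimenter to decide what to observe.
Quantum mechanics is a standard example of a forecaster in game-theoretic probability
(\citealt{shafer/vovk:2001}, Chapter 8),
but there each step ends with a measurement.
An experimenter who postpones the measurement can accumulate small discrepancies coherently,
and in this way he can separate theories
whose Hellinger distances are summable in every step-by-step experiment.
Second, a theory rarely specifies a device completely.
There is noise and drift, and so the prediction is a set of possible behaviours.

Each of these features has been studied.
\citet{bures:1969} extended Kakutani's theorem to products of quantum states,
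that is, to devices without input.
For devices with input (quantum channels),
\citet{zhou/jiang:2021} found the asymptotic precision of estimating one parameter.
Lower bounds on the number of uses needed to distinguish two channels are given
by \citet{yuan/fung:2017} and \citet{huang/etal:2025},
and matching bounds for channels with classical input by \citet{nuradha/wilde:2025}.
For sets of probability measures,
the basic fact is due to \citet{lecam:1973} and \citet{birge:1984}:
two convex sets are about as easy to distinguish as their closest pair in the Hellinger distance.
\citet{brandao/etal:2020} treat adaptive adversaries and sets of quantum states.
The work on sets of channels and on adversarial channels
\citep{bergh/etal:2023,fang/etal:2025,fang/etal:2026,gao/etal:2026}
is mainly about asymptotic error exponents for fixed hypotheses.
Such exponents say little about forecasts that change at every step and approach each other.

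The two features interfere with each other.
The argument of Le Cam and Birg\'e applies one test to each observation and combines the results.
For channels, a good test for the closest pair may have to run coherently for many steps,
and over these steps the other members of the two sets can imitate each other
(see Sect.~\ref{subsec:examples}).

This paper proves both parts of Vovk's theorem with both features present
(Theorems \ref{thm:criterion} and \ref{thm:non-asymptotic}).
The gamblers' holdings become operators on the laboratory's memory.
The main step is an experiment that accumulates evidence coherently
and yet monotonically over a whole convex set of channels.
It also gives a Le Cam--Birg\'e theorem for channels
that is valid for devices with hidden quantum memory (Theorem \ref{thm:testing}).
We know of no earlier result of either kind for sets of channels.
Throughout, the devices are finite-dimensional, whereas the laboratory's memory need not be.
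None of our constants depends on any dimension; we have not tried to make them small.

\section{Agreement as criterion of success}
\label{sec:criterion}

Hilbert spaces are complex and separable,
$\LLL(H)$ is the algebra of bounded operators on $H$,
and a number also stands for the corresponding multiple of the identity operator.
A \emph{channel} with finite-dimensional input space $A$ and output space $B$
is a unital completely positive map $P:\LLL(B)\to\LLL(A)$.
(This is the Heisenberg picture:
$\langle\psi,P(X)\psi\rangle$ is the expected value of the observable $X$ when the input is $\psi$.)
A \emph{forecast} is a nonempty compact convex set of channels;
it is \emph{precise} if it has one element.

An \emph{experiment}, with initial memory $H$ and final memory $H'$, consists of
an isometry $V:H\to A\otimes R$ for some Hilbert space $R$,
a finite set $\Omega$ of \emph{outcomes},
and normal completely positive maps $\III_\omega:\LLL(H')\to\LLL(B\otimes R)$, $\omega\in\Omega$,
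with $\sum_\omega\III_\omega(1)=1$.
Thus the experimenter prepares the input from his memory, keeps $R$ while the device acts,
and then performs any operation that yields an outcome and a new state of the memory.
For $F:\Omega\to\LLL(H')$ set
\begin{equation}\label{eq:expectation}
  \E_P F
  :=
  V^*(P\otimes\id)\Bigl(\sum_{\omega\in\Omega}\III_\omega(F(\omega))\Bigr)V
  \in\LLL(H).
\end{equation}
The map $\E_P$ is unital and completely positive,
and it plays the role of conditional expectation.
The experiment to which it refers will be clear from the context.

In the following protocol $H_0:=\bbbc$.
The two forecasts at step $n$ have the same input space $A_n$ and the same output space $B_n$.

\medskip
\noindent\textsc{Competitive testing protocol with experiments}

\noindent\textbf{Players:} Reality, Experimenter, Forecasters I and II, Sceptics I and II

\noindent\textbf{Protocol:}
\begin{tabbing}
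\quad\=\quad\=\qquad\=\kill
\>$K\I_0:=1$ and $K\II_0:=1$.\\
\>FOR $n=1,2,\dots$:\\
\>\>The Forecasters announce forecasts $\PPP\I_n$ and $\PPP\II_n$.\\
\>\>Experimenter announces an experiment with initial memory $H_{n-1}$,\\
\>\>\>final memory $H_n$, and set of outcomes $\Omega_n$.\\
\>\>Sceptic II announces $F\II_n:\Omega_n\to\LLL(H_n)$ such that $F\II_n\ge0$\\
\>\>\>and $\E_PF\II_n\le K\II_{n-1}$ for all $P\in\PPP\II_n$.\\
\>\>Sceptic I announces $F\I_n:\Omega_n\to\LLL(H_n)$ such that $F\I_n\ge0$\\
\>\>\>and $\E_PF\I_n\le K\I_{n-1}$ for all $P\in\PPP\I_n$.\\
\>\>Reality announces $\omega_n\in\Omega_n$.\\
\>\>$K\I_n:=F\I_n(\omega_n)$ and $K\II_n:=F\II_n(\omega_n)$.\\
\>END FOR
\end{tabbing}

\noindent
We call $K_n$ (with either superscript) the Sceptic's \emph{portfolio}.
It is a contract that pays the value of an observable of the memory.
He may exchange it for any contract which, according to his Forecaster,
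is worth no more whatever the state of the memory.
His \emph{capital} is the amount he is sure of,
\[
  \K_n:=\min\operatorname{spec}K_n.
\]
He can always take this amount in cash by announcing $F_{n+1}:=\K_n$.
A Sceptic \emph{becomes infinitely rich} if $\K_n\to\infty$.
We will see in Lemma \ref{lem:ville} that a large capital is evidence against the Forecaster in the usual sense.

For channels $P\I$ and $P\II$ set
\begin{equation}\label{eq:divergence}
  D(P\I,P\II):=\frac{1}{\sqrt2}\left\|P\I+iP\II\right\|\cb-1,
\end{equation}
where $\|\Phi\|\cb:=\sup_k\|\Phi\otimes\id_{\LLL(\bbbc^k)}\|$ is the completely bounded norm
(the diamond norm of the dual map).
The function $D$ is continuous and jointly convex, and it vanishes when $P\I=P\II$.
It is symmetric, since replacing $\Phi$ by $X\mapsto\Phi(X^*)^*$ preserves the norm.
Evaluation at the identity and the triangle inequality give
$0\le D\le\sqrt2-1$.
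Two forecasts can be compared in two ways:
\[
  \lD_n:=\min_{P\I\in\PPP\I_n}\;\min_{P\II\in\PPP\II_n}D(P\I,P\II),
  \qquad
  \uD_n:=\max_{P\I\in\PPP\I_n}\;\min_{P\II\in\PPP\II_n}D(P\I,P\II).
\]
The first quantity is small when the forecasts are nearly compatible,
and the second when Forecaster I's forecast nearly implies Forecaster II's.

The following theorem will be proved in Sect.~\ref{sec:criterion-proof}.

\begin{theorem}\label{thm:criterion}
  In the competitive testing protocol with experiments:
  \begin{enumerate}
  \item
    Experimenter and the Sceptics have a joint strategy
    under which at least one Sceptic becomes infinitely rich on every play with
    \begin{equation}\label{eq:far}
      \sum_{n=1}^\infty\lD_n=\infty.
    \end{equation}
  \item
    Sceptic I has a strategy under which he becomes infinitely rich
    on every play with $\sup_n\K\II_n=\infty$ and
    \begin{equation}\label{eq:close}
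      \sum_{n=1}^\infty\uD_n<\infty.
    \end{equation}
  \end{enumerate}
\end{theorem}

In Part 2, Sceptic I gets no help from Experimenter or Sceptic II.
The assumption of ``timidity'' made by \citet{vovk:2007} is not needed, because our portfolios are bounded.
Proposition \ref{prop:sharp} below shows that, for every pair of sequences of forecasts fixed in advance,
the conditions (\ref{eq:far}) and (\ref{eq:close}) are also necessary.

For precise forecasts $\lD_n=\uD_n$, and the two parts combine into a criterion.
Let Experimenter follow the strategy of Part 1,
and let the Sceptics put some of their initial capital into the strategies of the theorem.
Then, on the plays where $\K\I_n$ stays bounded,
\[
  \sup_n\K\II_n<\infty
  \quad\Longleftrightarrow\quad
  \sum_{n=1}^\infty D(P\I_n,P\II_n)<\infty.
\]

\subsection{Three examples}
\label{subsec:examples}

A probability measure $p$ on a finite set $\Omega$ is the channel
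$X\mapsto\sum_\omega p(\omega)X_{\omega\omega}$ with $A=\bbbc$ and $B=\bbbc^\Omega$.
If the forecasts are precise and Experimenter simply observes $\omega$,
our protocol is that of \citet{vovk:2007},
except that the bets are finite and money may be thrown away.
In this case
\[
  D(p,q)=\sum_\omega\left(\sqrt{\frac{p(\omega)^2+q(\omega)^2}{2}}-\frac{p(\omega)+q(\omega)}{2}\right),
\]
a multiple of the perimeter divergence (see \citealt{osterreicher:1996}).
The geometric, arithmetic, and quadratic means $m_0,m_1,m_2$ of two nonnegative numbers satisfy
$m_2^2-m_1^2=m_1^2-m_0^2$ and $m_0\le m_2\le\sqrt2m_1$.
It follows that $D^{(0)}/10\le D\le D^{(0)}/4$,
where $D^{(0)}:=2\sum_\omega(\sqrt{p(\omega)}-\sqrt{q(\omega)})^2$
is the Hellinger distance in Vovk's normalization.
So (\ref{eq:far}) and (\ref{eq:close}) reduce to his conditions.

Next let $P_\theta(X):=U_\theta^*XU_\theta$, where $U_\theta:=\operatorname{diag}(1,e^{i\theta})$.
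For $\theta\in[0,\pi/2]$,
\[
  \frac\theta4\le\sqrt{1+\sin\theta}-1\le D(P_\theta,P_0)\le\frac12\|P_\theta-P_0\|\cb\le\frac\theta2 .
\]
(For the lower bound evaluate at an off-diagonal matrix unit.
For the upper bound use the triangle inequality and $\|e^{-i\theta/2}U_\theta-1\|\le\theta/2$.)
The last estimate also shows that, in any experiment with trivial initial memory,
the two distributions of the outcome have $D^{(0)}\le\theta^2/2$.
Hence the forecasts $P_{1/n}$ and $P_0$ agree in Vovk's sense
in every sequence of experiments without quantum memory.
Nevertheless, by Theorem \ref{thm:criterion}, one of them can be discredited.

Finally, let $\PPP\I$ and $\PPP\II$ be the convex hulls of
$\{P_\theta:\epsilon\le\theta\le\pi/4\}$ and $\{P_{-\theta}:\epsilon\le\theta\le\pi/4\}$,
with $\epsilon>0$ small.
The same matrix unit gives $\lD\ge\cos\epsilon+\sin\epsilon-1\ge\epsilon/2$.
The usual way to distinguish $P_\epsilon$ from $P_{-\epsilon}$
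is to pass one qubit through the device about $1/\epsilon$ times and then measure its phase.
This is useless for the two sets,
since under either forecast the total phase can take any value modulo $2\pi$.
We will see that $O(1/\epsilon)$ uses are still enough.

\section{Non-asymptotic version}
\label{sec:non-asymptotic}

\begin{theorem}\label{thm:non-asymptotic}
  In the competitive testing protocol with experiments:
  \begin{enumerate}
  \item
    Experimenter and the Sceptics have a joint strategy ensuring, for all $N$,
    \begin{equation}\label{eq:growth}
      \ln\K\I_N+\ln\K\II_N\ge\frac1{6000}\sum_{n=1}^N\lD_n-\ln3.
    \end{equation}
  \item
    For any $k>0$ and $\delta>0$, Sceptic I has a strategy ensuring, for all $N$,
    \begin{equation}\label{eq:conversion}
      \Bigl(\K\II_N\ge k\ \text{ and }\ \sum_{n=1}^N\uD_n\le\delta\Bigr)
      \Longrightarrow
      \frac1{\sqrt{\K\I_N}}\le\frac1{\sqrt k}+\sqrt{7\delta}.
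    \end{equation}
  \end{enumerate}
\end{theorem}

We will use three standard facts.
\begin{itemize}
\item[(F1)]
  For a linear map $\Phi:\LLL(B)\to\LLL(A)$ with $A$ and $B$ finite-dimensional,
  $\|\Phi\|\cb=\|\Phi\otimes\id_{\LLL(A)}\|$
  (Smith's lemma; \citealt{paulsen:2002}, Proposition 8.11).
\item[(F2)]
  A completely bounded map $\Phi$ from a unital $C^*$-algebra to $\LLL(H)$
  can be written as $\Phi(X)=V_1^*\pi(X)V_2$,
  where $\pi$ is a unital $*$-representation and $\|V_1\|^2=\|V_2\|^2=\|\Phi\|\cb$
  (\citealt{paulsen:2002}, Theorem 8.4, after rescaling).
\item[(F3)]
  If $\Psi$ is unital and completely positive and $X$ is positive and invertible,
  then $\Psi(X^{-1})\ge\Psi(X)^{-1}$ \citep{choi:1974}.
\end{itemize}

\subsection{Proof of Part 1 of Theorem \ref{thm:non-asymptotic}}
\label{subsec:part1}

Set $\kappa:=1/6$.
We first summarize a channel by one point of the unit disc,
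in such a way that the two forecasts fall into two wedges
on opposite sides of the real axis.
The point can be thought of as the parameter of a dephasing channel on one qubit.
The idea of reducing a general channel to such a channel
is used by \citet{zhou/jiang:2021} for smooth one-parameter families.

\begin{lemma}\label{lem:wedges}
  Let $\PPP\I$ and $\PPP\II$ be forecasts, and let $\lD$ be the minimum of $D$ over $\PPP\I\times\PPP\II$.
  There are a finite-dimensional space $R$, unit vectors $\psi_0,\psi_1\in A\otimes R$,
  and a unitary $U$ on $B\otimes R$
  such that the real numbers $a=a(P)$ and $b=b(P)$ defined by
  \begin{equation}\label{eq:z}
    z(P):=\langle\psi_0,(P\otimes\id)(U)\psi_1\rangle=1-a+ib
  \end{equation}
  satisfy $a\ge0$ for all channels $P$, and
  \begin{equation}\label{eq:wedges}
    b\ge a\tan\kappa+\lD/2\ \text{ on }\PPP\I,
    \qquad
    -b\ge a\tan\kappa+\lD/2\ \text{ on }\PPP\II.
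  \end{equation}
\end{lemma}

\begin{proof}
  Call a linear functional \emph{admissible} if it has the form
  $\ell(\Phi)=\langle\psi_0,(\Phi\otimes\id)(U)\psi_1\rangle$
  with $R,\psi_0,\psi_1,U$ as in the statement.
  For a channel $P$ we have $|\ell(P)|\le1$, which gives $a\ge0$.
  Admissibility is preserved by multiplication by numbers of modulus $1$
  and by convex combinations (take direct sums of the spaces $R$).
  The admissible functionals with $R=A$ form a compact set.
  The maximum of $\Re\ell(\Phi)$ over this set is $\|\Phi\|\cb$,
  by (F1) and because every contractive matrix is a convex combination of unitaries.
  Applying the minimax theorem to the convex hull of this set and to $\PPP\I\times\PPP\II$,
  we obtain an admissible $\ell$ such that
  \[
    \min_{P\in\PPP\I}\Re\bigl(e^{-i\pi/4}\ell(P)\bigr)
    +
    \min_{P\in\PPP\II}\Re\bigl(e^{i\pi/4}\ell(P)\bigr)
    \ge\sqrt2\,(1+\lD).
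  \]
  Each minimum is at most $1$, and so at least $\sqrt2-1>\cos(3\pi/8)$.
  Write them as $\cos\alpha$ and $\cos\beta$ with $\alpha,\beta\in[0,3\pi/8)$, and set
  \[
    \theta:=\frac\pi4-\frac{\alpha+\beta}2,
    \qquad
    \gamma:=\frac{\alpha-\beta}2,
    \qquad
    z:=e^{i\gamma}\ell.
  \]
  Since $\cos\alpha+\cos\beta\le2\cos\frac{\alpha+\beta}2=\sqrt2(\cos\theta+\sin\theta)$,
  we have $\sin\theta\ge\lD$, and hence $\theta\ge\lD$.

  Let $u:=\pi/4+\gamma=\alpha+\theta$.
  Then $0<u<7\pi/16$, so that $\cot u>\tan(\pi/16)>\tan\kappa$.
  On $\PPP\I$,
  \[
    (1-a)\cos u+b\sin u=\Re(e^{-iu}z)\ge\cos\alpha.
  \]
  By the concavity of the sine,
  $\cos\alpha-\cos u=\int_\alpha^u\sin v\,\dd v\ge\frac\theta2\sin u$.
  Therefore $b\ge a\cot u+\theta/2$, which gives the first inequality in (\ref{eq:wedges}).
  The second follows in the same way, with $\bar z$ in place of $z$ and $u:=\pi/4-\gamma=\beta+\theta$.
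\end{proof}

The signal is $b$ and the noise is $a$.
We will record the signal in an observable that takes values on the real line,
where it cannot wrap around.
Let the memory be $H:=L^2(\bbbr)$, with variable $x$.
Let $Q:=-i\,\dd/\dd x$, and consider the operators of multiplication by
\[
  c_0:=\frac1{\sqrt{1+e^{2x}}},\qquad
  c_1:=e^xc_0,\qquad
  h:=c_1^2,\qquad
  w:=c_0c_1=\frac1{2\cosh x}.
\]
Notice that $h=we^x$ and $1-h=c_0^2=we^{-x}$.

Given the objects of Lemma \ref{lem:wedges},
define the \emph{probe}, an experiment with only one outcome, as follows.
Let $e_0,e_1$ be the standard basis of $\bbbc^2$.
The input is prepared by the isometry
\[
  V\eta:=\psi_0\otimes e_0\otimes c_0\eta+\psi_1\otimes e_1\otimes c_1\eta
  \in A\otimes R\otimes\bbbc^2\otimes H.
\]
After the device has acted, Experimenter applies the unitary
$1\otimes e_0e_0^*+U\otimes e_1e_1^*$ to $B\otimes R\otimes\bbbc^2$,
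applies the unitary
$\left(\begin{smallmatrix}c_0&c_1\\-c_1&c_0\end{smallmatrix}\right)$ to $\bbbc^2\otimes H$,
and discards everything except $H$.
Thus
\[
  \III(X)=\sum_{j,k\in\{0,1\}}U^{k-j}\otimes e_je_k^*\otimes X_{jk},
\]
where $X_{00}=X_{11}=c_0Xc_0+c_1Xc_1$ and $X_{01}=-X_{10}=c_0Xc_1-c_1Xc_0$.
Substituting this in (\ref{eq:expectation}) and writing $z=z(P)$, we obtain
\begin{align*}
  \E_PX={}&(1-h)X(1-h)+hXh+2wXw\\
  &+z\bigl((1-h)Xh-wXw\bigr)+\bar z\bigl(hX(1-h)-wXw\bigr).
\end{align*}
In other words,
\begin{equation}\label{eq:probe}
  \E_PX=X-a\Gamma(X)+b\Delta(X),
\end{equation}
where
\[
  \Gamma(X):=(1-h)Xh+hX(1-h)-2wXw,
  \qquad
  \Delta(X):=i(Xh-hX).
\]
The maps $\Gamma$ and $\Delta$ do not depend on the forecasts.

Set $Z:=\tanh(\kappa Q)$ and, for $\tau\in\bbbr$, $Z_\tau:=e^{-i\tau h}Ze^{i\tau h}$.
The next lemma says that for these observables the effect of the signal has a fixed sign
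and dominates the effect of the noise.
Its first inequality is an instance of the positivity of commutators
discovered by Howland and Kato (see \citealt{kato:1991}).

\begin{lemma}\label{lem:positive}
  For all $\tau$, $\Delta(Z_\tau)\ge0$ and $\pm\Gamma(Z_\tau)\le\tan\kappa\;\Delta(Z_\tau)$.
\end{lemma}

\begin{proof}
  Conjugation by $e^{i\tau h}$ commutes with $\Gamma$ and $\Delta$, so we may take $\tau=0$.
  We claim that $f(y):=\tanh(\kappa y)$ satisfies
  \begin{equation}\label{eq:shift}
    (1-h)f(Q)h=wf(Q-i)w,
    \qquad
    hf(Q)(1-h)=wf(Q+i)w.
  \end{equation}
  For the functions $y\mapsto e^{iuy}$, $u\in\bbbr$, in place of $f$,
  these identities follow from
  $(e^{iuQ}\eta)(x)=\eta(x+u)$, $h=we^x$, and $1-h=we^{-x}$.
  For $\epsilon>0$ the function $f_\epsilon(y):=f(y)e^{-\epsilon y^2}$
  is analytic and rapidly decreasing in the strip $|\Im y|\le2$.
  Hence $f_\epsilon(y)=\int e^{iuy}g(u)\,\dd u$ for $|\Im y|\le1$,
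  with $g(u)=O(e^{-2|u|})$.
  Integration against $g$ gives (\ref{eq:shift}) for $f_\epsilon$.
  As $\epsilon\to0$, we have $f_\epsilon\to f$ pointwise and boundedly on the lines $\Im y\in\{-1,0,1\}$.
  The corresponding operators converge strongly, and (\ref{eq:shift}) follows.

  Since $Xh-hX=(1-h)Xh-hX(1-h)$, we obtain
  \[
    \Gamma(Z)=2w\,(\Re\chi)(Q)\,w,
    \qquad
    \Delta(Z)=2w\,(\Im\chi)(Q)\,w,
  \]
  where, for $y\in\bbbr$,
  \[
    \chi(y):=f(y+i)-f(y)=\frac{i\sin\kappa}{\cosh(\kappa y)\cosh(\kappa y+i\kappa)}.
  \]
  This is a positive multiple of $\sinh(\kappa y)\sin\kappa+i\cosh(\kappa y)\cos\kappa$.
  Therefore $\Im\chi\ge0$ and $|\Re\chi|\le\tan\kappa\,\Im\chi$.
\end{proof}

The Sceptics' portfolios will be built from the positive operators
\[
  G\I_\tau:=1-Z_\tau+\frac\tau{144},
  \qquad
  G\II_\tau:=1+Z_{-\tau}+\frac\tau{144},
  \qquad\tau\ge0.
\]
Let $\xi\in H$ be the square root of the normal density with mean $0$ and variance $1/24$.

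\begin{lemma}\label{lem:tickets}
  If $\tau\ge0$ and $0\le s\le\lD/30$, the probe satisfies
  \begin{equation}\label{eq:step}
    \E_PG\I_\tau\le G\I_{\tau+s}\ \text{ for }P\in\PPP\I,
    \qquad
    \E_PG\II_\tau\le G\II_{\tau+s}\ \text{ for }P\in\PPP\II.
  \end{equation}
  Moreover, $\langle\xi,G\I_{48}\xi\rangle\le1/2$ and $\langle\xi,G\II_{48}\xi\rangle\le1/2$.
\end{lemma}

\begin{proof}
  We have $\dd Z_\tau/\dd\tau=\Delta(Z_\tau)$,
  and $\|\Delta(X)\|\le\|X\|$ because $\|h-\frac12\|\le\frac12$.
  Also $s\le(\sqrt2-1)/30<1/72$.
  By Taylor's formula, for all real $\tau$,
  \begin{equation}\label{eq:taylor}
    \left\|Z_{\tau\pm s}-Z_\tau\mp s\Delta(Z_\tau)\right\|\le\frac{s^2}2\le\frac s{144}.
  \end{equation}
  Write $\Gamma$ and $\Delta$ for $\Gamma(Z_\tau)$ and $\Delta(Z_\tau)$.
  By (\ref{eq:probe}),
  \begin{align}
    \E_PZ_\tau-Z_\tau-s\Delta
    &=(b-a\tan\kappa-s)\Delta+a(\tan\kappa\;\Delta-\Gamma),\label{eq:split1}\\
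    Z_\tau-s\Delta-\E_PZ_\tau
    &=(-b-a\tan\kappa-s)\Delta+a(\tan\kappa\;\Delta+\Gamma).\label{eq:split2}
  \end{align}
  By Lemmas \ref{lem:wedges} and \ref{lem:positive},
  all four factors on the right-hand side of (\ref{eq:split1}) are nonnegative when $P\in\PPP\I$,
  and all four on the right-hand side of (\ref{eq:split2}) are nonnegative when $P\in\PPP\II$.
  With (\ref{eq:taylor}) this gives, for all real $\tau$,
  $\E_PZ_\tau\ge Z_{\tau+s}-s/144$ in the first case
  and $\E_PZ_\tau\le Z_{\tau-s}+s/144$ in the second.
  This proves (\ref{eq:step}).

  Let $\eta:=e^{48ih}\xi$.
  Since $48h'(x)=24-24\tanh^2x$ and $\xi$ is real,
  \[
    \|(Q-24)\eta\|^2
    =24^2\int\xi(x)^2\tanh^4x\,\dd x+\|\xi'\|^2
    \le24^2\cdot\frac3{24^2}+\frac{24}4=9.
  \]
  By Chebyshev's inequality, the spectral measure of $Q$ in the state $\eta$
  gives weight at most $9/12^2=1/16$ to $(-\infty,12)$.
  Therefore
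  \[
    \langle\xi,G\I_{48}\xi\rangle
    =\langle\eta,(1-Z)\eta\rangle+\frac13
    \le(1-\tanh2)+\frac2{16}+\frac13<\frac12.
  \]
  For $G\II_{48}$ use $e^{-48ih}\xi$ and $Q+24$.
\end{proof}

We can now describe the joint strategy.
The play is divided into blocks.
At the start of a block the memory is trivial
and the Sceptics' portfolios are positive numbers $k\I$ and $k\II$.
Experimenter prepares $H$ in the state $\xi$ and sets a counter to $\tau:=48$.
At each step $n$ of the block he performs the probe for $\PPP\I_n$ and $\PPP\II_n$
and decreases $\tau$ by $\min(\lD_n/30,\tau)$.
With the new value of $\tau$, the Sceptics announce
\begin{equation}\label{eq:portfolios}
  \tfrac23k\I(1+G\I_\tau)
  \quad\text{and}\quad
  \tfrac23k\II(1+G\II_\tau).
\end{equation}
These moves are legal by Lemma \ref{lem:tickets}.
(The preparation of $\xi$ is part of the first experiment of the block,
and the last statement of the lemma is used at that step.)

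The block ends at the step where $\tau$ reaches $0$.
At that step Experimenter follows the probe by the measurement
with outcomes $+$ and $-$ and effects $(1\pm Z)/2$, and he discards the memory.
Since
\[
  \tfrac23(1+G\I_0)=\tfrac23\cdot\tfrac{1+Z}2+2\cdot\tfrac{1-Z}2,
  \qquad
  \tfrac23(1+G\II_0)=2\cdot\tfrac{1+Z}2+\tfrac23\cdot\tfrac{1-Z}2,
\]
the Sceptics can replace (\ref{eq:portfolios}) by ordinary bets.
These pay $\frac23k\I$ and $2k\II$ if the outcome is $+$,
and $2k\I$ and $\frac23k\II$ if it is $-$.
In either case the product of the capitals has been multiplied by $4/3$.

Suppose $m$ blocks have been completed by the end of step $N$.
As $G\I_\tau$ and $G\II_\tau$ are positive,
$\K\I_N\K\II_N\ge\frac49(\frac43)^m=\frac13(\frac43)^{m+1}$.
The sum of $\lD_n$ over any block, complete or not, is at most $30\cdot48+1$, and so
\begin{equation}\label{eq:blocks}
  \sum_{n=1}^N\lD_n\le1441(m+1).
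\end{equation}
Since $\ln(4/3)/1441>1/6000$, this proves (\ref{eq:growth}).

\subsection{Proof of Part 2 of Theorem \ref{thm:non-asymptotic}}

In \citet{vovk:2007}, Sceptic I copies Sceptic II's bets and multiplies them by the likelihood ratio.
There is no likelihood ratio here.
Instead, Sceptic I will apply to Sceptic II's portfolio one of the functions
\[
  \phi_t(y):=\frac y{y+t}=1-\frac t{y+t},\qquad t>0,
\]
which are operator monotone on $[0,\infty)$.

\begin{lemma}\label{lem:transfer}
  Fix an experiment and channels $P\I$ and $P\II$.
  If $F\ge0$ and $\E_{P\II}F\le K$, then, for all $t>0$,
  \[
    \E_{P\I}\phi_t(F)\le\phi_t(K)+7D(P\I,P\II).
  \]
\end{lemma}

\begin{proof}
  Write $\E\I$, $\E\II$, and $D$ for $\E_{P\I}$, $\E_{P\II}$, and $D(P\I,P\II)$.
  The first two are maps on the $C^*$-algebra of functions $\Omega\to\LLL(H')$.
  By (\ref{eq:expectation}) and (\ref{eq:divergence}), the map
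  \[
    \Phi:=\frac{\E\I+i\E\II}{1+i}=\frac{\E\I+\E\II}2+i\,\frac{\E\II-\E\I}2
  \]
  satisfies $\|\Phi\|\cb\le1+D$.
  Take $\pi$, $V_1$, and $V_2$ from (F2), and write $V_1=S-iT$ and $V_2=S+iT$.
  Then
  \[
    \Phi(X)=S^*\pi(X)S-T^*\pi(X)T+i\bigl(T^*\pi(X)S+S^*\pi(X)T\bigr).
  \]
  Set $W_\pm:=S\pm T$.
  For self-adjoint $X$, comparing the real and imaginary parts gives
  \begin{equation}\label{eq:dilations}
    \begin{aligned}
      \E\I X&=W_-^*\pi(X)W_--2T^*\pi(X)T,\\
      \E\II X&=W_+^*\pi(X)W_+-2T^*\pi(X)T.
    \end{aligned}
  \end{equation}
  From $\Phi(1)=1$ we get $S^*S-T^*T=1$ and $T^*S+S^*T=0$.
  So the operators $\Theta:=2T^*T$ and $J:=2iS^*T$ are self-adjoint, and
  \[
    V_1^*V_1=1+\Theta-J,\qquad V_2^*V_2=1+\Theta+J,\qquad W_+^*W_-=1+iJ.
  \]
  The first two identities give $\Theta\pm J\le D$.
  Hence $0\le\Theta\le D$ and $\|J\|\le D$.

  Suppose $0\le X\le1$.
  Set $C:=\pi(1+X)$ and $Y:=(1+\E\II X)^{-1}$, so that $1\le C\le2$ and $\frac12\le Y\le1$.
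  By (\ref{eq:dilations}), $W_+^*CW_+\le Y^{-1}+2\Theta$.
  Expanding
  $(W_--CW_+Y)^*C^{-1}(W_--CW_+Y)\ge0$,
  we obtain
  \begin{align*}
    W_-^*C^{-1}W_-
    &\ge Y(1+iJ)+(1-iJ)Y-Y(Y^{-1}+2\Theta)Y\\
    &=Y+i(YJ-JY)-2Y\Theta Y
    \ge Y-\tfrac12D-2D,
  \end{align*}
  where the commutator is bounded using $\|Y-\frac34\|\le\frac14$.
  As $2T^*C^{-1}T\le\Theta\le D$, the first line of (\ref{eq:dilations}) gives
  $\E\I\bigl((1+X)^{-1}\bigr)\ge Y-\frac72D$, that is,
  \begin{equation}\label{eq:bounded}
    \E\I\phi_1(X)\le\phi_1(\E\II X)+\tfrac72D.
  \end{equation}
  Now take $X:=\phi_{2t}(F)$.
  By (F3), $\E\II X\le\phi_{2t}(\E\II F)\le\phi_{2t}(K)$.
  Since $\phi_1\circ\phi_{2t}=\frac12\phi_t$, the lemma follows from (\ref{eq:bounded}).
\end{proof}

Each $P\in\PPP\I_n$ is within $\uD_n$ of some element of $\PPP\II_n$.
Therefore, whatever the experiment and Sceptic II's move,
\begin{equation}\label{eq:transfer}
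  \E_P\phi_t(F\II_n)\le\phi_t(K\II_{n-1})+7\uD_n
  \quad\text{for all }P\in\PPP\I_n\text{ and }t>0.
\end{equation}
Set $\sigma_n:=\uD_1+\dots+\uD_n$ and $t:=\sqrt{k/(7\delta)}$.
Let Sceptic I announce
\[
  F\I_n:=\frac{\phi_t(F\II_n)+7(\delta-\sigma_n)}{1/t+7\delta}
\]
as long as $\sigma_n\le\delta$, and $0$ afterwards.
This is legal by (\ref{eq:transfer}) and $\phi_t(1)\le1/t$.
Under the antecedent of (\ref{eq:conversion}),
\[
  \frac1{\K\I_N}
  \le\Bigl(1+\frac tk\Bigr)\Bigl(\frac1t+7\delta\Bigr)
  =\Bigl(\frac1{\sqrt k}+\sqrt{7\delta}\Bigr)^2,
\]
which completes the proof of Theorem \ref{thm:non-asymptotic}.

\section{Proof of Theorem \ref{thm:criterion}}
\label{sec:criterion-proof}

We need an operator version of the device of setting money aside
(\citealt{vovk:2007}, Lemma 1, where it is attributed to Shen).

\begin{lemma}\label{lem:aside}
  Any strategy for a Sceptic can be transformed into a strategy
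  whose capital tends to infinity whenever the capital of the original strategy is unbounded.
\end{lemma}

\begin{proof}
  Let $F_n$, $K_n$, and $\K_n$ refer to the original strategy.
  Keep two numbers $r$ and $\lambda$, initially $0$ and $1$, and announce $r+\lambda F_n$ at step $n$.
  If $\lambda\K_n\ge2$ at the end of the step, replace $(r,\lambda)$ by $(r+1,\lambda/2)$.
  This does not increase the operator $r+\lambda K_n$, so the next move is legal.
  The new capital is at least $r$, and $r\to\infty$ if $\K_n$ is unbounded.
\end{proof}

If (\ref{eq:far}) holds, then (\ref{eq:growth}) implies that at least one of the two capitals is unbounded.
Applying Lemma \ref{lem:aside} to both Sceptics proves Part 1.

For Part 2, Sceptic I keeps two numbers $r$ and $t$, initially $0$ and $3$.
For each $\delta\in\{1,2,\dots\}$ he keeps an account with initial capital $1$,
in which his move at step $n$ is
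\[
  F^{(\delta)}_n:=\frac{r+\phi_t(F\II_n)+7(\delta-\sigma_n)}{1/4+7\delta}
\]
if $\sigma_n\le\delta$, and $0$ otherwise.
If $\K\II_n\ge3t$ at the end of step $n$,
he replaces $(r,t)$ by $(r+\frac12,\,3\|K\II_n\|)$.
We have $\phi_t(K\II_n)\ge\frac34$ before this change and $\phi_t(K\II_n)\le\frac14$ after it,
so the operator $r+\phi_t(K\II_n)$ does not increase.
Together with (\ref{eq:transfer}) and $\phi_3(1)=\frac14$,
this shows that the moves in each account are legal.

His actual move is $F\I_n:=\sum_{\delta=1}^\infty2^{-\delta}F^{(\delta)}_n$; the series converges in norm.
If $\K\II_n$ is unbounded, then $r\to\infty$.
If also (\ref{eq:close}) holds, fix $\delta\ge\sup_n\sigma_n$.
Then $\K\I_n\ge2^{-\delta}r/(1/4+7\delta)\to\infty$, which proves Part 2.

\section{The number of uses needed for testing and estimation}
\label{sec:testing}

From now on the forecasts are fixed in advance.
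A strategy for Experimenter chooses each experiment as a function of the previous outcomes.
Together with a sequence of channels $P_1,P_2,\dots$,
it defines a probability measure $\Prob$ on the sequences of outcomes:
\begin{equation}\label{eq:law}
  \Prob(\omega_1\dots\omega_n):=\E_{1,\omega_1}\cdots\E_{n,\omega_n}(1).
\end{equation}
Here $\E_{j,\omega}(X)$ is $\E_{P_j}$, for the $j$th experiment,
applied to the function equal to $X$ at $\omega$ and to $0$ elsewhere.
A \emph{test with $N$ uses} is a strategy for Experimenter
together with a verdict, I or II, that depends on $\omega_1,\dots,\omega_N$.

Our test will work for much more general devices.
A \emph{device with hidden memory} is a sequence of channels
\[
  \Psi_n:\LLL(B_n\otimes M_n)\to\LLL(A_n\otimes M_{n-1}),
\]
where $M_0=\bbbc$ and $M_1,M_2,\dots$ are finite-dimensional spaces to which Experimenter has no access.
It \emph{conforms} to forecasts $\PPP_1,\PPP_2,\dots$ if,
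for every $n$ and every unit vector $\zeta\in M_{n-1}$, the channel
\[
  X\mapsto(1\otimes\zeta)^*\,\Psi_n(X\otimes1)\,(1\otimes\zeta)
\]
belongs to $\PPP_n$.
Such a device may keep whatever it has extracted from earlier inputs and adapt its behaviour to it.
Its hidden memory may be entangled with Experimenter's.

\begin{theorem}\label{thm:testing}
  Let $\PPP\I_n$ and $\PPP\II_n$, $n=1,\dots,N$, be forecasts,
  and let $\Sigma:=\lD_1+\dots+\lD_N$.
  \begin{enumerate}
  \item
    There is a test with $N$ uses whose probability of error is at most $2e^{-\Sigma/12000}$
    for every device with hidden memory that conforms to $(\PPP\I_n)$ or to $(\PPP\II_n)$.
  \item
    If $\Sigma\le1/90$, there are channels $P\I_n\in\PPP\I_n$ and $P\II_n\in\PPP\II_n$
    such that no test with $N$ uses has probability of error at most $1/3$
    both for $(P\I_n)$ and for $(P\II_n)$.
  \end{enumerate}
\end{theorem}

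In particular, suppose the two forecasts do not depend on $n$ and have $\lD>0$.
Then the number of uses needed for error probability $1/3$
lies between $1/(90\lD)$ and $22000/\lD$.
The lower bound already holds for the closest pair,
and the upper bound holds for all conforming devices.

\begin{proof}[Proof of Part 1]
  Experimenter follows the strategy of Sect.~\ref{subsec:part1};
  the blocks are now known in advance.
  The verdict is I if more than half of the $m$ completed blocks end with the outcome $+$,
  and II otherwise.
  Suppose the device conforms to $(\PPP\I_n)$;
  the other case is symmetric, with (\ref{eq:split2}) in place of (\ref{eq:split1}).

  At step $n$ the number (\ref{eq:z}) becomes an operator on $M_{n-1}$:
  \[
    (\psi_0\otimes1)^*\,(\Psi_n\otimes\id)(U\otimes1_{M_n})\,(\psi_1\otimes1)=1-a+ib,
  \]
  with $a$ and $b$ self-adjoint.
  Its expectation in a unit vector $\zeta$ is $z(P)$ for some $P\in\PPP\I_n$.
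  Hence $a\ge0$ and $b\ge a\tan\kappa+\lD_n/2$ hold as operator inequalities.
  The calculation that led to (\ref{eq:probe}) shows that
  the probe pulls the observable $X\otimes1$ on $H\otimes M_n$ back to the observable
  \[
    X\otimes1-\Gamma(X)\otimes a+\Delta(X)\otimes b
  \]
  on $H\otimes M_{n-1}$.
  The right-hand side of (\ref{eq:split1}) becomes
  \[
    \Delta\otimes(b-a\tan\kappa-s)+(\tan\kappa\;\Delta-\Gamma)\otimes a.
  \]
  This is a sum of tensor products of positive operators, and so it is positive.
  Therefore $G\I_\tau\otimes1$ is pulled back to an operator that is at most $G\I_{\tau+s}\otimes1$.

  The effect of the outcome $-$ is $G\I_0/2$, and each block starts with $H$ in the pure state $\xi$.
  So, whatever the state of the hidden memory at the start of a block,
  the block ends with $-$ with probability at most $\langle\xi,G\I_{48}\xi\rangle/2\le1/4$.
  If $\nu$ blocks end with $-$, the expectation of $3^\nu$ is at most $(3/2)^m$.
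  Hence $\nu\ge m/2$ has probability at most $(3/4)^{m/2}$,
  which is at most $2e^{-\Sigma/12000}$ by (\ref{eq:blocks}).
\end{proof}

For Part 2, and again in the next section, we need a finite-horizon form of Lemma \ref{lem:transfer}.
Fix a strategy for Experimenter and sequences of channels $(P\I_n)$ and $(P\II_n)$,
and let $\Prob\I$ and $\Prob\II$ be the corresponding measures (\ref{eq:law}).
Let $E$ be an event determined by $\omega_1,\dots,\omega_N$.
Define operators $\Pi\I_n,\Pi\II_n\in\LLL(H_n)$, depending on $\omega_1,\dots,\omega_n$, by backward induction:
$\Pi\I_N$ and $\Pi\II_N$ are the indicator of $E$, and
\[
  \Pi\I_{n-1}:=\E_{P\I_n}\Pi\I_n,\qquad\Pi\II_{n-1}:=\E_{P\II_n}\Pi\II_n.
\]
Then $\Pi\I_0=\Prob\I(E)$ and $\Pi\II_0=\Prob\II(E)$.
(So, with fixed precise forecasts, our protocol offers every finite-horizon bet at its usual price.)
For all $t>0$ and $n\le N$,
\begin{equation}\label{eq:finite}
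  \frac{\Pi\I_n}{1+t}\le\phi_t(\Pi\II_n)+7\sum_{j=n+1}^ND(P\I_j,P\II_j).
\end{equation}
Indeed, this is an equality for $n=N$, and Lemma \ref{lem:transfer} takes us from $n$ to $n-1$.

\begin{proof}[Proof of Part 2]
  Choose $P\I_n$ and $P\II_n$ attaining $\lD_n$, and let $E$ be the event that the verdict is I.
  If $\Prob\I(E)\ge2/3$ and $\Prob\II(E)\le1/3$,
  then (\ref{eq:finite}) with $n=0$ and $t=2$ gives $\frac29\le\frac17+7\Sigma$.
  Hence $\Sigma\ge5/441>1/90$.
\end{proof}

For convex sets of probability measures,
\citet{donoho/liu:1991} used tests between convex sets and a binary search
to express the rate of estimation of a linear functional through a Hellinger modulus of continuity.
Theorem \ref{thm:testing} lets us do the same for channels.
Each test now consumes its own uses of the device,
but by convexity the total cost is a convergent series.

\begin{corollary}\label{cor:estimation}
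  Let $\PPP$ be a nonempty compact convex set of channels and $g:\PPP\to\bbbr$ be affine.
  Set
  \[
    \mu(\delta):=\max\left\{g(P)-g(P'):P,P'\in\PPP,\ D(P,P')\le\delta\right\}.
  \]
  Let $r_N$ be the infimum of the numbers $r$ for which
  there are a strategy for Experimenter and an estimator $\hat g(\omega_1,\dots,\omega_N)$
  such that, for every $P\in\PPP$,
  $|\hat g-g(P)|\le r$ with probability at least $2/3$ when the device applies $P$ at each step.
  Then, for a universal constant $C$,
  \[
    \frac{\mu(1/N)}{180}\le r_N\le C\mu(1/N).
  \]
\end{corollary}

\begin{proof}
  As $D$ is jointly convex, $\mu$ is concave and nonnegative.
  Hence $\mu(\lambda\delta)\le\lambda\mu(\delta)$ for $\lambda\ge1$.
  Write $\epsilon:=\mu(1/N)$.
  If $\epsilon=0$, then $g$ is constant and $r_N=0$, so suppose $\epsilon>0$.

  There are $P,P'\in\PPP$ with $D(P,P')\le1/(90N)$ and $g(P)-g(P')\ge\epsilon/90$.
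  An estimator with $r<\epsilon/180$ would give a test between them
  contradicting Part 2 of Theorem \ref{thm:testing}.

  For the upper bound set $\lambda_j:=C_0(3/2)^j$, where $C_0\ge1$ will be chosen below.
  We construct closed intervals $I_j$ of length $6\lambda_j\epsilon$,
  starting from a $j$ so large that $I_j$ can be chosen to contain $g(\PPP)$, and going down to $j=0$.
  Given $I_j$ with $j\ge1$, let $u<v$ be its points of trisection,
  and consider the convex sets $\{P\in\PPP:g(P)\le u\}$ and $\{P\in\PPP:g(P)\ge v\}$.
  If one of them is empty, obtain $I_{j-1}$ by deleting the corresponding outer third of $I_j$.
  Otherwise they have $\lD>\lambda_j/N$, because $v-u=2\lambda_j\epsilon>\mu(\lambda_j/N)$.
  By Part 1 of Theorem \ref{thm:testing}, they can be tested with error probability at most $4^{-j}$ in
  \[
    \left\lceil\frac{12000\ln(2\cdot4^j)}{\lD}\right\rceil
    \le\frac{24000\,N\ln(2\cdot4^j)}{\lambda_j}
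  \]
  uses, and we delete the outer third that is rejected.
  For a sufficiently large universal $C_0$, the total number of uses is at most $N$.
  The value $g(P)$ is deleted with probability at most $\sum_{j\ge1}4^{-j}=1/3$.
  Taking the midpoint of $I_0$ as $\hat g$ gives $r_N\le3C_0\epsilon$.
\end{proof}

\section{Criteria of absolute continuity and singularity}
\label{sec:kakutani}

The link between capital and probability is a version of Ville's inequality.

\begin{lemma}\label{lem:ville}
  Fix forecasts $\PPP_n$, channels $P_n\in\PPP_n$,
  and strategies for Experimenter and for a Sceptic playing against these forecasts.
  Then the measure (\ref{eq:law}) satisfies $\Prob(\sup_n\K_n\ge k)\le1/k$ for all $k>0$.
\end{lemma}

\begin{proof}
  On the sequences of positive probability consider the process
  \[
    \frac{\E_{1,\omega_1}\cdots\E_{n,\omega_n}(K_n)}{\Prob(\omega_1\dots\omega_n)}.
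  \]
  It starts from $1$, and it is a nonnegative supermartingale because $\E_{P_n}F_n\le K_{n-1}$.
  It is at least $\K_n$ because $K_n\ge\K_n$.
  It remains to apply the usual Ville inequality.
\end{proof}

We can now show that neither condition in Theorem \ref{thm:criterion} can be weakened.

\begin{proposition}\label{prop:sharp}
  Let the forecasts $\PPP\I_n$ and $\PPP\II_n$, $n=1,2,\dots$, be fixed in advance.
  \begin{enumerate}
  \item
    If (\ref{eq:far}) fails, then for any strategies of Experimenter and the Sceptics
    there is a play on which both capitals are bounded.
  \item
    If (\ref{eq:close}) fails, Experimenter and Sceptic II have strategies such that,
    for any strategy of Sceptic I,
    there is a play on which Sceptic II becomes infinitely rich and $\K\I_n$ is bounded.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $P_n\in\PPP\I_n$ attain the outer minimum in $\lD_n$ (for Part 1)
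  or the outer maximum in $\uD_n$ (for Part 2).
  Introduce a third Sceptic, who plays against the precise forecasts $\{P_n\}$.
  Whatever the strategies, Lemma \ref{lem:ville} gives a play
  on which both his capital and Sceptic I's are bounded.
  Now apply Theorem \ref{thm:criterion} to the forecasts $\{P_n\}$ and $\PPP\II_n$,
  with the third Sceptic in the role of Sceptic I.
  For Part 1, let him follow the strategy of Part 2 of that theorem;
  then $\K\II_n$ must be bounded on this play.
  For Part 2, let him, Experimenter, and Sceptic II follow the joint strategy of Part 1 of that theorem;
  then Sceptic II must become infinitely rich on this play.
\end{proof}

Our last result is the counterpart for channels
of the theorems of \citet{kakutani:1948} and \citet{bures:1969}.
Its assumption replaces local absolute continuity.

\begin{corollary}\label{cor:kakutani}
  Let $P\I_n$ and $P\II_n$ be channels such that, for each $n$,
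  $C_nP\II_n-P\I_n$ is completely positive for some constant $C_n$.
  \begin{enumerate}
  \item
    We have $\Prob\I\ll\Prob\II$ for every strategy of Experimenter
    if and only if $\sum_nD(P\I_n,P\II_n)<\infty$.
  \item
    We have $\Prob\I\perp\Prob\II$ for some strategy of Experimenter
    if and only if $\sum_nD(P\I_n,P\II_n)=\infty$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Absolute continuity excludes singularity, so it suffices to prove the two ``if'' statements.

  Suppose the series diverges, and use the joint strategy of Part 1 of Theorem \ref{thm:criterion}.
  By Lemma \ref{lem:ville}, the event that Sceptic I becomes infinitely rich is $\Prob\I$-null.
  On its complement Sceptic II becomes infinitely rich, so the complement is $\Prob\II$-null.

  Suppose the series converges, and fix a strategy for Experimenter.
  Set $\delta_n:=\sum_{j>n}D(P\I_j,P\II_j)$.
  For an event $E$ determined by finitely many outcomes,
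  (\ref{eq:finite}) with $t=1$ gives $\Pi\I_n\le2\Pi\II_n+14\delta_n$.
  Apply $\E_{P\I_n},\dots,\E_{P\I_1}$ in turn,
  using $\E_{P\I_j}F\le C_j\E_{P\II_j}F$ for $F\ge0$.
  This gives
  \[
    \Prob\I(E)\le2C_1\cdots C_n\Prob\II(E)+14\delta_n.
  \]
  By the monotone class theorem, this inequality holds for all events $E$.
  If $\Prob\II(E)=0$, letting $n\to\infty$ gives $\Prob\I(E)=0$.
\end{proof}

Corollary \ref{cor:kakutani} concerns sequences of channels written down before any experiment is made.
Theorems \ref{thm:criterion} and \ref{thm:non-asymptotic} need no such assumption.
There the forecasts may be incomplete,
and they may respond to the outcomes, to the Sceptics' portfolios, and to events outside the laboratory.
The conclusions involve only the forecasts that were actually issued.

\end{document}
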